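# Threshold Relaxations for Nonconvex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex relaxations of the end-point map of a nonlinear control system are constructed on the space of measurable, box-constrained controls. For twice differentiable dynamics, averaging the original system over the level sets of the control leads to an explicit relaxation that is exact at every bang-bang control. For control-affine systems with Lipschitz second derivatives, this is refined into a sequence of relaxations. The $k$th member lies within $O(1/k)$ of the convex envelope, relative to a weight that vanishes at bang-bang controls. If the global minimizer is unique and is a nondegenerate bang-bang control, then the relaxation gap is exactly zero for all large $k$. In contrast, for a bilinear system with two states, no auxiliary ODE of finite dimension that depends continuously on the control can produce a convex relaxation whose gap is everywhere within a constant factor of that of the envelope.**

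## I. INTRODUCTION

The subject of this article is the optimal control problem

$$\inf_{u\in\mathcal U}\ \phi(x(t_f,u))\quad\text{s.t.}\quad g(x(t_f,u))\le 0, \tag{1}$$

where $\mathcal U$ is a set of measurable controls and $x(\cdot,u)$ solves

$$\dot x(t,u)=f(t,u(t),x(t,u))\ \ \text{a.e. in }[t_0,t_f],\qquad x(t_0,u)=x_0. \tag{2}$$

Scott and Barton [1] showed that (1) can be bounded from below without discretizing $u$. Their main theorem states that the solutions of an auxiliary control system with $2n_x$ states, called a C-system, are convex and concave relaxations of $x(t,\cdot)$ on $\mathcal U$. It does not say how far these relaxations are from the envelopes, or whether the resulting bound can equal the optimal value.

For finitely parametrized controls, tighter auxiliary systems were given in [2], [3], and second-order convergence in the width of the parameter box was analyzed in [4]. Relaxations based on second-order sensitivities appear in [5], [6]. In function space, the algorithms of [7], [8] terminate finitely for any positive tolerance, and occupation measure hierarchies give asymptotically convergent bounds [9], [10]. For polynomial programs on Euclidean spaces, a stronger property is known: under nondegeneracy conditions, the gap of the Lasserre hierarchy vanishes at a finite level [11].

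Here, the auxiliary system is replaced by copies of (2) driven by bang-bang controls. Four results are proved.

1) For $C^2$ dynamics, an explicit relaxation is exact at all bang-bang controls and satisfies a pointwise error bound (Theorem 1).
2) For control-affine dynamics with Lipschitz second derivatives, a sequence of relaxations converges to the envelope in a weighted norm (Theorem 2). With one control and a sign condition on the second variation, its gap is at most $1+O(1/k)$ times that of the envelope at every control (Corollary 1).
3) For the same class of dynamics, the lower bound equals the optimal value at a finite level, provided that the global minimizer is unique, has simple switchings and satisfies quadratic growth. Simultaneous switchings are allowed only if the control vector fields commute (Theorem 3). Terminal constraints are treated in Corollary 2.
4) On a bilinear example, no C-system, and no other finite auxiliary system with continuous dependence on the control, attains the accuracy in 2), even up to a constant factor (Theorem 4).

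These results require more smoothness than [1]. The new relaxations need not dominate a given C-system at every control, but the maximum of the two retains the guarantees of both. At level $k$, the construction involves an inequality on a cube whose dimension is $k$ times the number of controls. Verifying it may take time exponential in $k$.

### A. Basic approach

Let $I=[t_0,t_f]$ and $T=t_f-t_0$. As in the McCormick construction of [1], each of the $m$ controls ranges over a bounded interval, which may depend on $t$. An affine substitution makes these intervals $[0,1]$, and all assumptions below refer to the system after this substitution. Put $\Omega=I\times\{1,\dots,m\}$, with Lebesgue measure $|\cdot|$, so that

$$\mathcal U=\{u\in L^1(\Omega):0\le u\le1\}.$$

Continuity on $\mathcal U$ refers to the $L^1$ norm. A control is *bang-bang* if its values are $0$ and $1$.

It suffices to construct convex relaxations, that is, convex underestimators, of

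$$F(u)=\phi(x(t_f,u)).$$

Taking $\phi(z)=\pm z_i$ and shortening the horizon gives convex and concave relaxations of $x(t,\cdot)$, and taking $\phi=g_j$ relaxes the constraints. The *envelope* $\operatorname{co}F$ is the supremum of the continuous affine minorants of $F$. Equivalently, it is the largest lower semicontinuous convex relaxation.

Let $\nu$ be a nonnegative symmetric measure on $\Omega^2$ whose marginals have bounded densities. For $e,u\in\mathcal U$, define

$$\Lambda_\nu(e)=\int\min(e(\omega),e(\omega'))\,d\nu,\qquad \Gamma_\nu(u)=\Lambda_\nu(\min(u,1-u)).$$

The subscript is dropped for Lebesgue measure on $\Omega^2$, in which case

$$\Lambda(e)=\int_0^1|\{e>\theta\}|^2\,d\theta. \tag{3}$$

In particular, $\Gamma(u)\le\frac12|\{0<u<1\}|^2$. This quadratic smallness near bang-bang controls is what allows the gap to be closed.

The necessary convexity results are collected in §II and applied to (2) in §III. Convergence and exactness are proved in §IV and §V, and finite auxiliary systems are treated in §VI.

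## II. THRESHOLD EXTENSIONS

The construction below is the Lovász extension [12], whose use for convex envelopes and on continuous domains is developed in [13], [14]. Subtracting a quadratic to impose a sign on second derivatives is also a known device [6], [15]. In this section, $F:\mathcal U\to\mathbb R$ is any Lipschitz functional.

*Definition 1:* For $u\in\mathcal U$, let $u^\theta$ be the indicator of $\{u>\theta\}$. The *threshold extension* of $F$ is

$$\hat F(u)=\int_0^1F(u^\theta)\,d\theta.$$

Note that $\int_0^1u^\theta d\theta=u$ and $\int_0^1\|u^\theta-v^\theta\|_1d\theta=\|u-v\|_1$. Thus $\hat F$ is Lipschitz and agrees with $F$ at bang-bang controls. Every continuous affine minorant of $F$ is a minorant of $\hat F$, so $\operatorname{co}F\le\hat F$.

*Definition 2:* A measure $\nu$ as in §I-A is a *majorant* of $F$ if

$$F(u+h_1+h_2)-F(u+h_1)-F(u+h_2)+F(u)\le\int h_1(\omega)h_2(\omega')\,d\nu$$

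whenever $h_1,h_2\ge0$ and $u,\ u+h_1+h_2\in\mathcal U$.

*Lemma 1:* If $0$ is a majorant of $F$, then $\hat F=\operatorname{co}F$.

*Proof:* Fix a finite measurable partition of $\Omega$ and identify the controls that are constant on its members with a cube. Taking $u=1_{E\cap E'}$, $h_1=1_{E\setminus E'}$ and $h_2=1_{E'\setminus E}$ shows that $F$ is submodular on the vertices. Lovász's theorem [12] states that the threshold extension of a submodular set function is convex, so $\hat F$ is convex on the cube.

Taking $h_1=h_2$ shows that $F$ is concave in each coordinate. Let $v$ be the random vertex with independent coordinates and mean $u$. Then

$$F(u)\ge\mathbb E F(v)=\mathbb E\hat F(v)\ge\hat F(u).$$

Any two simple controls lie in a common cube, and simple controls are dense. By continuity, $\hat F$ is a convex relaxation of $F$ on $\mathcal U$. Since $\operatorname{co}F\le\hat F$, equality holds. ■

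*Lemma 2:* If $\nu$ is a majorant of $F$, then

$$F^c=\hat F-\tfrac12\Gamma_\nu \tag{4}$$

is a Lipschitz convex relaxation of $F$. It equals $F$ at bang-bang controls, and $0\le\operatorname{co}F-F^c\le\frac12\Gamma_\nu$.

*Proof:* Define

$$Q(u)=\tfrac12\int u(\omega)u(\omega')\,d\nu,\qquad Q^c(u)=\tfrac12\int\max(0,u(\omega)+u(\omega')-1)\,d\nu.$$

By McCormick's inequality [16], $Q^c$ is a convex relaxation of $Q$. Since $0$ is a majorant of $F-Q$, Lemma 1 shows that $\hat F-\hat Q+Q^c$ is a convex relaxation of $F$. Now $\hat Q=\frac12\Lambda_\nu$, and

$$\min(a,b)-\max(0,a+b-1)=\min(a,b,1-a,1-b).$$

Hence $\hat Q-Q^c=\frac12\Gamma_\nu$, which gives (4). The other claims follow from $F^c\le\operatorname{co}F\le\hat F$ and the fact that $\Gamma_\nu$ vanishes at bang-bang controls. ■

### A. Functions of finitely many averages

Divide $I$ into $k$ equal intervals $I_l$, and call the sets $J=I_l\times\{i\}$ *cells*. Let $y_J(u)$ be the average of $u$ over $J$, so that $y(u)\in[0,1]^{mk}$.

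Given a continuous function $G$ on this cube, let $\Psi$ be the set of functions $\psi(y)=\sum_J\psi_J(y_J)$ such that every $\psi_J$ is concave and Lipschitz and $\psi\le G$ on the cube. Define

$$G^c(u)=\sup_{\psi\in\Psi}\int_0^1\psi(y(u^\theta))\,d\theta. \tag{5}$$

Define $\tilde G^c$ in the same way, but with every $\psi_J$ a concave polynomial of degree at most two. The next lemma is related to the use of majorization in convexification [17].

*Lemma 3:* Both $\tilde G^c$ and $G^c$ are convex relaxations of $G\circ y$, and $\tilde G^c\le G^c=\operatorname{co}(G\circ y)$.

*Proof:* For $\psi\in\Psi$, concavity of the $\psi_J$ implies that $0$ is a majorant of $\psi\circ y$. By Lemma 1, each integral in (5) is a continuous convex relaxation of $G\circ y$. It remains to show that $G^c$ dominates every affine minorant $a+\int\lambda u$ of $G\circ y$, where $\lambda\in L^\infty(\Omega)$.

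Put $\psi_J(\eta)=\max\{\int_J\lambda u:u\in\mathcal U,\ y_J(u)=\eta\}$. This is an integral of the decreasing rearrangement of $\lambda$ on $J$, so it is concave and Lipschitz. The maxima for different cells can be attained by a single control. Therefore $\psi=a+\sum_J\psi_J$ belongs to $\Psi$. Finally, $\psi(y(u^\theta))\ge a+\int\lambda u^\theta$, and integration over $\theta$ gives the result. ■

*Remark 1:* The functional $\tilde G^c$ is a fixed convex function of the $2mk$ numbers $y_J(u)$ and $\Lambda(u1_J)$, because $\int_0^1y_J(u^\theta)^2d\theta=\Lambda(u1_J)/|J|^2$. If $u$ takes finitely many values, then (5) also has finitely many variables, since each $\psi_J$ can be replaced by its linear interpolant at $0$, $1$ and the points $y_J(u^\theta)$.

## III. RELAXING END-POINT MAPS BY THRESHOLDING

From here on, $F(u)=\phi(x(t_f,u))$, and $D\subset\mathbb R^{n_x}$ is open.

*Assumption 1:* The function $f(t,p,z)$ is measurable in $t$ and $C^2$ in $(p,z)$ on a neighborhood of $[0,1]^m\times D$. Together with its first and second derivatives in $(p,z)$, it is bounded when $(p,z)$ ranges over a compact set. Further, $\phi\in C^2(D)$, and all solutions of (2) exist on $I$ and remain in a compact set $X\subset D$.

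By Lemma 4 in the Appendix, $F$ is Lipschitz and

$$F''(u)[h_1,h_2]=\iint K(u;\omega,\omega')h_1(\omega)h_2(\omega')\,d\omega\,d\omega'+\int_I h_1(t)^{\mathsf T}H_{pp}(u;t)h_2(t)\,dt, \tag{6}$$

where $K$ and $H_{pp}$ are symmetric and bounded uniformly in $u$. Choose bounded, symmetric, nonnegative functions $A(\omega,\omega')$ and $B_{ij}(t)$ such that $K\le A$ and $H_{p_ip_j}\le B_{ij}$ for every $u$. Sufficiently large constants always serve. Define $\nu$ by

$$\int\varphi\,d\nu=\iint A\varphi\,d\omega\,d\omega'+\sum_{i,j}\int_IB_{ij}(t)\,\varphi((t,i),(t,j))\,dt.$$

*Theorem 1:* Under Assumption 1, the functional

$$F^c(u)=\int_0^1\phi(x(t_f,u^\theta))\,d\theta-\tfrac12\Gamma_\nu(u)$$

is a convex relaxation of $F$ on $\mathcal U$. It is exact at every bang-bang control, and $0\le\operatorname{co}F-F^c\le\frac12\Gamma_\nu$.

*Proof:* The left side in Definition 2 equals $\int_0^1\!\int_0^1F''(u+ah_1+bh_2)[h_1,h_2]\,da\,db$. By (6), $\nu$ is a majorant of $F$, and Lemma 2 applies. ■

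*Remark 2:* If $u$ takes $N$ values, then $F^c(u)$ requires at most $N+1$ integrations of (2). Suppose that $\nabla\phi$, $f_p$ and the off-diagonal entries of $f_z$ are nonnegative, and that all second derivatives of $\phi$ and $f$ in $(p,z)$ are nonpositive. Then Lemma 4 permits $A=B=0$, and $F^c$ is the envelope, in any state dimension.

Even this first relaxation can have no gap. Let $u^*\in\mathcal U$, and let $\sigma$ be the gradient of $F$ at $u^*$, that is, the switching function. Call $u^*$ *extremal* if $\sigma(u-u^*)\ge0$ a.e. for every $u\in\mathcal U$. Every local minimizer is extremal. Consider the condition

$$\int_E|\sigma|\ge\kappa|E|^2\quad\text{for all measurable }E\subset\Omega, \tag{7}$$

where $\kappa>0$. Conditions of this kind are customary in the stability theory of bang-bang controls [18]. An extremal satisfying (7) is bang-bang. For such an extremal, write

$$e=|u-u^*|,\qquad S(u)=\int\sigma(u-u^*)=\int|\sigma|e.$$

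The functional $S$ is affine, and it is positive unless $u=u^*$. Since $e(\omega)e(\omega')\le\min(e(\omega),e(\omega'))$ and $\min(u,1-u)\le e$, (3) and (7) give

$$\max\big(\|e\|_1^2,\Gamma(u)\big)\le\Lambda(e)\le\frac1\kappa\int_0^1\!\!\int_{\{e>\theta\}}|\sigma|\,d\omega\,d\theta=\frac{S(u)}\kappa. \tag{8}$$

*Proposition 1:* Let Assumption 1 hold with $f$ affine in $p$ and $|K|\le\alpha$, and take $A=\alpha$ and $B=0$. If an extremal $u^*$ satisfies (7) with $\kappa\ge\alpha$, then $\min F^c=\min F=F(u^*)$.

*Proof:* Taylor's theorem and (8) give $F\ge F(u^*)+(1-\alpha/(2\kappa))S$. This affine bound also holds for $\hat F$. Using (8) again, $F^c\ge F(u^*)+(1-\alpha/\kappa)S\ge F(u^*)$. Since $F^c\le F$, the result follows. ■

## IV. CONVERGENCE TO THE ENVELOPE

*Assumption 2:* Assumption 1 holds, and $f(t,p,z)=f_0(t,z)+\sum_{i=1}^mp_if_i(t,z)$. The functions $f_i$, $\partial_zf_i$ and $\partial_z^2f_i$ are locally Lipschitz on $I\times D$, and $\nabla^2\phi$ is locally Lipschitz on $D$.

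The system is called *commuting* if $(\partial_zf_j)f_i=(\partial_zf_i)f_j$ for all $i,j\ge1$. Every single-input system is commuting.

Let $Pu=\sum_Jy_J(u)1_J$ and $G(y)=F(\sum_Jy_J1_J)$. In the spirit of [7], [8], $F$ is split into a finite-dimensional part and a remainder:

$$F=G\circ y+R,\qquad R=F-F\circ P.$$

Let $\Delta_k$ be the union of the products $(I_l\times\{i\})\times(I_l\times\{j\})$ with $i\ne j$. Lemma 5 in the Appendix provides constants $C_1$ and $C_2$, independent of $k$ and $u$, such that

$$|R''(u)[h_1,h_2]|\le\int|h_1(\omega)||h_2(\omega')|\,d\nu_k,\qquad d\nu_k=\Big(\frac{C_1}k+C_21_{\Delta_k}\Big)d\omega\,d\omega'. \tag{9}$$

For commuting systems, $C_2=0$ is admissible and is always chosen. The relaxations at level $k$ are

$$F^c_k=G^c+\hat R-\tfrac12\Gamma_{\nu_k},\qquad \tilde F^c_k=\tilde G^c+\hat R-\tfrac12\Gamma_{\nu_k}. \tag{10}$$

The controls in (10) are not discretized. The part of $F$ that the cell averages miss is retained in $\hat R$.

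*Theorem 2:* Under Assumption 2, $\tilde F^c_k$ and $F^c_k$ are convex relaxations of $F$, and $\tilde F^c_k\le F^c_k$. For every $k$ and every $u\in\mathcal U$,

$$0\le\operatorname{co}F(u)-F^c_k(u)\le\frac{C_1}k\,\Gamma(u)+\frac{C_2(m-1)T}k\,\|\min(u,1-u)\|_1. \tag{11}$$

For commuting systems, the last term is absent.

*Proof:* By (9), $\nu_k$ is a majorant of both $R$ and $-R$. Lemma 2 shows that

$$R^c=\hat R-\tfrac12\Gamma_{\nu_k}\quad\text{and}\quad R^C=\hat R+\tfrac12\Gamma_{\nu_k}$$

are continuous convex and concave relaxations of $R$. Together with Lemma 3, this proves the first statement and the left inequality in (11).

Next, $\operatorname{co}F-R^C$ is convex, lower semicontinuous and bounded above by $F-R=G\circ y$. By Lemma 3, it is at most $G^c$. Hence

$$\operatorname{co}F\le G^c+R^C=F^c_k+\Gamma_{\nu_k}.$$

Put $b=\min(u,1-u)$. On each product $J\times J'$ in $\Delta_k$, the integral of $\min(b(\omega),b(\omega'))$ is at most $(T/k)\int_{J'}b$. Summing these bounds gives (11). ■

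Under a sign condition, the weight $\Gamma$ can be replaced by the gap of the envelope itself.

*Corollary 1:* Let Assumption 2 hold with $m=1$, and suppose that $K(v;t,t)\le-\kappa_0<0$ for all $v\in\mathcal U$ and $t\in I$. Then there is a constant $C$ such that, for all $k$ and $u$,

$$F(u)-F^c_k(u)\le\Big(1+\frac Ck\Big)\big(F(u)-\operatorname{co}F(u)\big).$$

*Proof:* By Lemma 5, $I$ can be divided into $N$ intervals $E$ such that $K\le-\kappa_0/2$ on each $E^2$, for every control. Fix $u$ and $E$, and vary the control on $E$ only. On this set of controls, $0$ is a majorant of $v\mapsto F(v)+\frac{\kappa_0}4(\int_Ev)^2$.

Let $u_E^\theta$ equal $u^\theta$ on $E$ and $u$ elsewhere. These controls average to $u$, so Lemma 1, applied on $E$, gives

$$\operatorname{co}F(u)\le\int_0^1F(u^\theta_E)\,d\theta\le F(u)-\frac{\kappa_0}4V_E,$$

$$V_E=\iint_{E^2}\big[\min(u(s),u(t))-u(s)u(t)\big]\,ds\,dt.$$

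The integrand is nonnegative. With $b=\min(u,1-u)$, it is at least $\frac12\min(b(s),b(t))$ when $u(s)$ and $u(t)$ lie on the same side of $\frac12$. Split each $E$ into $\{u\le\frac12\}$ and $\{u>\frac12\}$, and call the resulting $2N$ sets $E'$. By (3) and the Cauchy–Schwarz inequality,

$$\Gamma(u)\le2N\sum_{E'}\Lambda(b1_{E'})\le4N\sum_EV_E\le4N^2\max_EV_E.$$

Thus $F-\operatorname{co}F\ge\kappa_0\Gamma/(16N^2)$, and (11) completes the proof. ■

## V. CLOSING THE RELAXATION GAP

Proposition 1 requires the switching function to dominate the second variation. That requirement is now removed. Conditions (b) and (c) below are nondegeneracy conditions of the type used in the second-order theory of bang-bang controls [18], [19].

*Assumption 3:* The control $u^*$, with switching function $\sigma$, has the following properties.

(a) It is the unique global minimizer of $F$ on $\mathcal U$.

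(b) Each component $\sigma_i$ has finitely many zeros, and has a nonzero derivative at each of them (one-sided at $t_0$ and $t_f$). Unless the system is commuting, no two components have a common zero.

(c) There exists $\gamma>0$ such that $F(u)\ge F(u^*)+\gamma\|u-u^*\|_1^2$ for all $u$ in an $L^1$ neighborhood of $u^*$ in $\mathcal U$.

*Theorem 3:* Under Assumptions 2 and 3, there exists $k_0$ such that, for all $k\ge k_0$,

$$\min_{\mathcal U}\tilde F^c_k=\min_{\mathcal U}F^c_k=\min_{\mathcal U}F,$$

and $u^*$ is the unique minimizer of both relaxations.

*Proof:* Write $F^*=F(u^*)$. The proof has four steps.

*Step 1: an affine minorant of $F$.* The function $\sigma$ is continuous. By (b), there is $\kappa>0$ such that $|\{|\sigma|\le s\}|\le s/(2\kappa)$ for all $s>0$. Integrating

$$|E\cap\{|\sigma|>s\}|\ge|E|-s/(2\kappa)$$

over $0<s<2\kappa|E|$ gives (7). Hence $u^*$ is bang-bang and (8) holds.

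The set $\mathcal U$ is weakly sequentially compact, and $F$ is weakly continuous on it by Lemma 5. Because $u^*$ is bang-bang, $u\mapsto\|u-u^*\|_1$ is affine on $\mathcal U$, and so is weakly continuous as well (compare [20]). By (a), $F-F^*$ is therefore bounded away from zero outside any $L^1$ ball around $u^*$. After decreasing $\gamma$, the inequality in (c) holds on all of $\mathcal U$.

With $\alpha=\sup|K|$, Taylor's theorem gives

$$F-F^*\ge S-\frac\alpha2\|e\|_1^2\ge S-\frac{\alpha}{2\gamma}(F-F^*).$$

Consequently,

$$F\ge F^*+cS,\qquad c=\Big(1+\frac\alpha{2\gamma}\Big)^{-1}\in(0,1]. \tag{12}$$

*Step 2: the remainder is small relative to $S$.* There are numbers $\delta_k=O(1/k)$ such that, for large $k$ and all $u$,

$$\Gamma_{\nu_k}(u)\le\Lambda_{\nu_k}(e)\le\delta_kS(u). \tag{13}$$

For the first part of $\nu_k$, this follows from (8). The second part occurs only when no two components of $\sigma$ have a common zero. In that case, there is $c_0>0$ such that, for large $k$, every product in $\Delta_k$ has a factor $J$ on which $|\sigma|\ge c_0$. The integral of $\min(e(\omega),e(\omega'))$ over that product is at most

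$$\frac Tk\int_Je\le\frac T{kc_0}\int_J|\sigma|e.$$

Each cell occurs in at most $2(m-1)$ products, so summation proves (13).

Let $L$ be the affine Taylor polynomial of $G$ at $y(u^*)$. The affine Taylor polynomial of $R$ at $u^*$ is then $F^*+S-L\circ y$. By (9) and (13),

$$|R-(F^*+S-L\circ y)|\le\tfrac12\int e(\omega)e(\omega')\,d\nu_k\le\tfrac12\delta_kS. \tag{14}$$

Combining (12) and (14),

$$G\circ y=F-R\ge L\circ y-\big(1-c+\tfrac12\delta_k\big)S. \tag{15}$$

*Step 3: a separable quadratic minorant of $G$.* Fix $\epsilon\in(0,1)$. For large $k$, there is a function $\tilde\sigma$, affine in $t$ on each cell, such that $|\tilde\sigma-\sigma|\le\epsilon|\sigma|$.

To construct it, choose $\rho>0$ so that the tangent line at each zero of $\sigma_i$ satisfies this inequality within distance $2\rho$ of that zero. For $T/k\le\rho$, use this tangent on the cells that come within distance $\rho$ of the zero. On the remaining cells, $|\sigma_i|$ has a positive lower bound independent of $k$, and the value of $\sigma_i$ at the midpoint serves once $k$ is large.

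Put $\tilde S(u)=\int\tilde\sigma(u-u^*)$, so that $(1-\epsilon)S\le\tilde S\le(1+\epsilon)S$. Define

$$q_J(\eta)=\min\Big\{\int_J\tilde\sigma(u-u^*):u\in\mathcal U,\ y_J(u)=\eta\Big\}.$$

The minimum is attained by the indicator of an interval of length $\eta|J|$, placed at the end of $J$ where $\tilde\sigma$ is least. Since $\tilde\sigma$ is affine on $J$, $q_J$ is a convex polynomial of degree at most two.

Given $y$ in the cube, choose $u$ attaining all of these minima. Then $S(u)\le\sum_Jq_J(y_J)/(1-\epsilon)$, and (15) gives

$$G(y)\ge\psi(y):=L(y)-\tau\sum_Jq_J(y_J),\qquad\tau=\frac{1-c+\delta_k/2}{1-\epsilon}\ge0.$$

Thus $\psi$ is admissible in the definition of $\tilde G^c$.

*Step 4: the lower bound.* For every control $v$,

$$\sum_Jq_J(y_J(v))\le\tilde S(v)\le(1+\epsilon)S(v).$$

Apply this with $v=u^\theta$ and integrate over $\theta$. Since $S$ and $L\circ y$ are affine,

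$$\tilde G^c\ge L\circ y-\tau(1+\epsilon)S.$$

In the same way, (14) gives $\hat R\ge F^*+(1-\frac12\delta_k)S-L\circ y$. Adding these inequalities and using (13),

$$\tilde F^c_k\ge F^*+\big[1-\delta_k-\tau(1+\epsilon)\big]S.$$

The bracket tends to $c$ as $\epsilon\to0$ and $\delta_k\to0$. Fix $\epsilon$ small. Then, for all large $k$,

$$F\ge F^c_k\ge\tilde F^c_k\ge F^*+\tfrac c2S.$$

Since $S$ vanishes only at $u^*$, the theorem follows. ■

Terminal constraints can be included through an exponential multiplier function [21]. Let $g$ be as smooth as $\phi$. For $\mu\ge0$ and $\rho>0$, define

$$\phi_\rho=\phi+\sum_j\Big[\frac{\mu_j}\rho\big(e^{\rho g_j}-1\big)+\rho\max(g_j,0)^3\Big],\qquad F_\rho(u)=\phi_\rho(x(t_f,u)).$$

Since $\phi_\rho\le\phi$ wherever $g\le0$, the infimum of any relaxation of $F_\rho$ is a lower bound for (1).

*Corollary 2:* Let Assumption 2 hold and let $u^*$ be the unique global minimizer of (1). Suppose that $\mu_jg_j(x(t_f,u^*))=0$ for all $j$, and that conditions (b) and (c) of Assumption 3 hold for $F_{\rho_0}$, for some $\rho_0>0$. Then, for each sufficiently large $\rho$ and all $k\ge k_0(\rho)$, the minimum of either relaxation (10) of $F_\rho$ equals the optimal value of (1).

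*Proof:* The function $\phi_\rho$ is nondecreasing in $\rho$. It tends to $\phi$ where $g\le0$ and to $+\infty$ elsewhere. Its value and gradient at $x(t_f,u^*)$ do not depend on $\rho$, and $F_\rho(u^*)=F(u^*)$. Hence (b) and (c) hold for all $\rho\ge\rho_0$, on a fixed open ball around $u^*$. As in Step 1, $u^*$ is bang-bang.

Suppose that $F_\rho(u_\rho)\le F(u^*)$ for controls $u_\rho$ outside this ball, along a sequence $\rho\to\infty$. A weak limit point $\bar u$ also lies outside the ball. By monotonicity and weak continuity, $F_\rho(\bar u)\le F(u^*)$ for every $\rho$. Then $\bar u$ is feasible and optimal in (1), contradicting uniqueness. Thus (a) holds for large $\rho$, and Theorem 3 applies. ■

## VI. LIMITS OF FINITE AUXILIARY SYSTEMS

The relaxations above use a continuum of trajectories. This section shows that their accuracy cannot be reached with finitely many auxiliary states.

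*Definition 3:* A functional $c:\mathcal U\to\mathbb R$ is *generated by a finite auxiliary system* if $c(u)$ is a function of $\zeta(t_f,u)\in\mathbb R^n$, where $\zeta(\cdot,u)$ is the unique solution of an ODE

$$\dot\zeta=a(t,u(t),\zeta),\qquad\zeta(t_0)=\zeta_0,$$

and $\zeta(t,\cdot)$ is continuous on $\mathcal U$ for every $t$.

The dimension $n$ is arbitrary. C-systems satisfy this definition, by [1, Assumption 3] and Gronwall's inequality. Consider the system

$$\dot x_1=u,\qquad\dot x_2=-2x_1u,\qquad x(0)=0,\qquad I=[0,1], \tag{16}$$

with $F(u)=x_2(1,u)=-(\int u)^2$. Here $K=-2$, so Corollary 1 applies. In fact, Theorem 1 with $\nu=0$ already gives $\operatorname{co}F=\hat F=-\Lambda$.

The next proof adapts a cut-and-paste argument from the theory of deterministic streaming algorithms [22]. Counting is replaced by the topological Tverberg theorem [23]: *if $r$ is prime, then any continuous map from a simplex of dimension $(d+1)(r-1)$ into $\mathbb R^d$ takes a common value at $r$ points lying in pairwise disjoint faces.*

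*Theorem 4:* Let $c$ be a convex relaxation of the functional $F$ of (16), generated by a finite auxiliary system.

1) For every $M>0$, there is a step control $u$ with $\Gamma(u)>0$ and
$$\operatorname{co}F(u)-c(u)\ge M\,\Gamma(u)\ge M\big(F(u)-\operatorname{co}F(u)\big).$$

2) For every $\kappa\ge2$, there is a bounded $\lambda\ge0$ such that $F+\int\lambda u$ satisfies the hypotheses of Proposition 1 with $u^*=0$ and this $\kappa$, while
$$\inf_u\Big(c(u)+\int\lambda u\Big)<0=\min_u\Big(F(u)+\int\lambda u\Big).$$

*Proof:* Let $r$ be prime and put $N=(nr+1)(r-1)+1$. For $l=1,\dots,N$, let $\varphi_l=3^l1_{[0,9^{-l})}$. The Gram matrix of these functions in $L^2(0,1)$ has entries $3^{-|l-l'|}$, and its row sums are at most $2$. Hence

$$\sum_lw_l^2\le\Big\|\sum_lw_l\varphi_l\Big\|_2^2\le2\sum_lw_l^2\quad\text{for all }w\ge0. \tag{17}$$

For $\xi$ in the standard simplex of $\mathbb R^N$, define

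$$\chi_\xi=\epsilon\sum_l\sqrt{\xi_l}\,\varphi_l,\qquad v_\xi(s)=|\{\theta:\chi_\xi(\theta)>s\}|,\quad0\le s<1/r,$$

where $\epsilon>0$ is so small that $\chi_\xi\le1/r$ for all $\xi$. The function $\chi_\xi$ is a nonincreasing, right-continuous step function. Therefore $v_\xi$ is a step function with values in $[0,\frac19]$, and $|\{v_\xi>\theta\}|=\chi_\xi(\theta)$. Moreover, $\|v_\xi-v_{\xi'}\|_1=\|\chi_\xi-\chi_{\xi'}\|_1$, so $v_\xi$ depends continuously on $\xi$.

Let $u[\xi^1,\dots,\xi^r]$ be the concatenation of $v_{\xi^1},\dots,v_{\xi^r}$. By (3), each such control satisfies

$$\Gamma(u)=-\hat F(u)=\Big\|\sum_j\chi_{\xi^j}\Big\|_2^2. \tag{18}$$

Apply the Tverberg theorem, with $d=nr$, to the continuous map

$$\xi\longmapsto\big(\zeta(j/r,\,u[\xi,\dots,\xi])\big)_{j=1}^r.$$

It gives points $\xi^1,\dots,\xi^r$ with pairwise disjoint supports whose trajectories agree at all times $j/r$. Put

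$$u=u[\xi^1,\dots,\xi^r],\qquad v=u[\xi^1,\dots,\xi^1].$$

Following the $j$th trajectory on the $j$th time interval produces a solution of the auxiliary system with control $u$. By uniqueness, $\zeta(1,u)=\zeta(1,v)$, and so $c(u)=c(v)$.

The control $v$ is a finite convex combination of the controls $v^\theta$. Convexity of $c$, (17) and (18) therefore give

$$c(u)=c(v)\le\hat F(v)\le-r^2\epsilon^2.$$

On the other hand, the supports of the $\xi^j$ are disjoint, so (17) and (18) give $0<\Gamma(u)\le2r\epsilon^2$. Thus

$$c(u)\le-\tfrac r2\Gamma(u). \tag{19}$$

Since $\operatorname{co}F(u)=-\Gamma(u)$ and $F\le0$, statement 1) follows on taking $r\ge2M+2$.

For 2), take $r>2\kappa$. Let $\varpi:[0,1]\to[0,1]$ be a measure-preserving piecewise translation that sorts the steps of $u$ into decreasing order, and put $\lambda=2\kappa\varpi$. Then $\int_E\lambda\ge\kappa|E|^2$ for all measurable $E$, with equality for $E=\{u>\theta\}$. The zero control is extremal with switching function $\lambda$, so Proposition 1 applies with $\alpha=2$. Finally, $\int\lambda u=\kappa\Gamma(u)$, and (19) gives $c(u)+\int\lambda u<0$. ■

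## VII. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

The relaxation theorem of [1] has been strengthened for smooth systems with box-constrained controls. For $C^2$ dynamics, the threshold relaxation is exact at bang-bang controls. Under Assumption 2, its refinements converge to the envelope with the weighted error bound (11). Under Assumption 3 as well, a single convex program on the original control space returns the global minimizer and its exact value. Theorem 4 shows that no finite auxiliary system attains the weighted accuracy proved here for commuting systems, even on a bilinear example.

### B. Future work

Theorem 3 does not cover singular arcs, active path constraints, or simultaneous switchings of noncommuting controls. The level $k_0$ depends on the problem, and no numerical performance is claimed. Extending finite exactness to these cases, and to dynamics that are nonlinear in the control, remains open.

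## APPENDIX

Fix $u\in\mathcal U$, and evaluate all derivatives of $f$ at $(t,u(t),x(t,u))$. Let $Z(t,s)$ be the transition matrix of $\dot\xi=f_z\xi$, and let $\pi$ and $W$ solve

$$-\dot\pi=f_z^{\mathsf T}\pi,\qquad\pi(t_f)=\nabla\phi(x(t_f,u)),$$

$$-\dot W=f_z^{\mathsf T}W+Wf_z+H_{zz},\qquad W(t_f)=\nabla^2\phi(x(t_f,u)),$$

where $H(t,p,z)=\pi(t)^{\mathsf T}f(t,p,z)$. The first lemma is the classical second variation, in the form needed here.

*Lemma 4:* Under Assumption 1, $F$ is Lipschitz, and it is $C^2$ on finite-dimensional sections of $\mathcal U$. Its gradient is $\sigma_i=\pi^{\mathsf T}f_{p_i}$. Formula (6) holds with the symmetric kernel defined for $s<t$ by

$$K(u;(s,i),(t,j))=\big(Z(t,s)f_{p_i}(s)\big)^{\mathsf T}\big(W(t)f_{p_j}(t)+H_{zp_j}(t)\big). \tag{20}$$

All of these quantities are bounded uniformly in $u$.

*Proof:* Solutions of (2) are $C^2$ in finitely many parameters. In a direction $h$, the first variation of the state is

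$$\xi(t)=\int_{t_0}^tZ(t,s)f_p(s)h(s)\,ds,$$

which gives the formula for $\sigma$. Differentiating once more and using the adjoint equation,

$$F''(u)[h,h]=\xi(t_f)^{\mathsf T}\nabla^2\phi\,\xi(t_f)+\int_I\big(\xi^{\mathsf T}H_{zz}\xi+2\xi^{\mathsf T}H_{zp}h+h^{\mathsf T}H_{pp}h\big)dt.$$

Since $\frac d{dt}(\xi^{\mathsf T}W\xi)=-\xi^{\mathsf T}H_{zz}\xi+2\xi^{\mathsf T}Wf_ph$, this equals

$$\int_I\big(2\xi^{\mathsf T}(Wf_p+H_{zp})h+h^{\mathsf T}H_{pp}h\big)dt.$$

Substituting for $\xi$ and polarizing gives (6) and (20). Gronwall's inequality gives the uniform bounds, and boundedness of $\sigma$ implies that $F$ is Lipschitz. ■

*Lemma 5:* Under Assumption 2, $F$ is weakly continuous on $\mathcal U$, and (9) holds, with $C_2=0$ for commuting systems. If $m=1$, then $K(u;\cdot,\cdot)$ is Lipschitz on $I^2$, uniformly in $u$. The constants depend only on $T$, $m$, and the norms and Lipschitz constants of the data on $I\times X$.

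*Proof:* The difference $u_i-(Pu)_i$ is bounded by $1$ and has mean zero on each $I_l$. Hence, for Lipschitz $\varphi$ and $s\le t$,

$$\Big|\int_s^t(u_i-(Pu)_i)\varphi\Big|\le\big(2\|\varphi\|_\infty+T\operatorname{Lip}\varphi\big)\frac Tk. \tag{21}$$

The functions $x$, $Z(\cdot,s)$, $\pi$ and $W$ are bounded and Lipschitz in $t$, uniformly in $u$ and $s$. Each solves an ODE with right-hand side $a_0+\sum_iu_ia_i$. Here the $a_i$ are Lipschitz functions of $t$, of the unknown, and of the functions preceding it in this list.

Subtract the integral equations for $u$ and $Pu$, writing

$$u_ia_i[u]-(Pu)_ia_i[Pu]=u_i\big(a_i[u]-a_i[Pu]\big)+\big(u_i-(Pu)_i\big)a_i[Pu].$$

Apply (21) to the last term and then use Gronwall's inequality. This shows, in turn, that $x$, $Z$, $\pi$ and $W$ change by $O(1/k)$ when $u$ is replaced by $Pu$, uniformly in all arguments.

In particular, $F$ is the uniform limit of the weakly continuous functionals $F\circ P$, and so is weakly continuous. Since $f_{p_i}=f_i(t,x)$ and $H_{zp_j}=(\partial_zf_j)^{\mathsf T}\pi$, (20) also gives

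$$|K(u;\cdot,\cdot)-K(Pu;\cdot,\cdot)|=O(1/k).$$

For fixed $i$ and $j$, the kernel (20) is Lipschitz in $(s,t)$ on each of the triangles $s<t$ and $s>t$, uniformly in $u$. Because $W$ is symmetric, its jump across $s=t$ is, up to sign,

$$\pi^{\mathsf T}\big((\partial_zf_j)f_i-(\partial_zf_i)f_j\big).$$

This vanishes if $i=j$ or if the system is commuting, which proves the claim for $m=1$. It follows that $K$ has oscillation $O(1/k)$ on every product of cells outside $\Delta_k$, and on every product of cells in the commuting case.

Finally, $H_{pp}=0$, so $R''(u)$ has kernel $K(u)-\bar K(Pu)$, where the bar denotes averaging over products of cells. Write this kernel as

$$[K(u)-K(Pu)]+[K(Pu)-\bar K(Pu)].$$

The first term is $O(1/k)$ everywhere. The second is bounded everywhere and is $O(1/k)$ wherever the oscillation estimate holds. This proves (9). ■
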